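# The Price of Slow Mixing in Learning a Bernoulli Autoregressive Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the network learning problem that Biyikoglu and Srikant use to motivate Markovian mirror descent. A Bernoulli autoregressive network has $p$ nodes, each with noise level at least $b$. The stationary log-loss of one node is to be minimized from a single trajectory of length $T\ge 1/b$. Let $\psi=\min\{p/T,\,T^{-1/2}\}$. We prove that every estimator has a worst-case suboptimality gap of at least $c(\psi+\psi^2/b)$, where $c$ is an absolute constant. For $p\ge\sqrt T$, mirror descent with a suitable constant step size attains this bound on all networks, up to logarithmic factors. For $p\le\sqrt T$, clipped ridge regression attains it up to logarithmic factors, provided that $bT\ge C\log^4T$ and that the node has no outgoing edges and has noise level at least $1/2$. An example shows that the last restriction cannot be dropped.

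## 1 Introduction

Mirror descent [1] is well suited to optimization over a simplex, where its guarantees can depend only logarithmically on the dimension. Duchi et al. [2] extended it to ergodic data. Biyikoglu and Srikant [3] used Poisson's equation to remove the ergodicity requirement. For finite chains, they bound the expected suboptimality gap by $\mathcal O(\sqrt{(1+\|Y\|_\infty)/T}+\|Y\|_\infty/T)$, where $Y$ is the centered fundamental matrix of the chain.

The application developed in [3] is to learn the influences on one node of a social network with $p$ nodes and noise level at least $b$. With the constants computed there, the leading term of the guarantee has order
$$\sqrt{\frac{p\log p\,\|Y\|_\infty}{b^3T}},$$
and $\|Y\|_\infty$ can be of order $1/b$. We ask how far the guarantee for this application can be improved, either by a better analysis or by a different algorithm.

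The model was introduced in [4] and is a synchronous form of the noisy voter model [5]. Statistical work on it and on related voter models has concentrated on recovering the graph or its weights [4, 6, 7]. The objective in [3] is instead a prediction loss under the stationary distribution. With independent samples, its squared-loss analog is convex aggregation, whose minimax rate [8] is, up to a logarithm,
$$\psi:=\min\{p/T,\;T^{-1/2}\}.$$

Well-specified regression with dependent covariates is known to recover the independent-sample rate after a burn-in period [9, 10]. For mirror descent with forgetting time $s$, Fort, Juditsky and Liang [11] recently obtained a bound with terms of order $T^{-1/2}$, $s/T$ and $(s/T)^{2/3}$. Its coefficients involve smoothness constants, which for the log-loss grow polynomially in $1/b$.

The closest result that we know of is due to Tu, Frostig and Soltanolkotabi [12]. They consider regression on $m\lesssim p$ trajectories of length $\ell$ from a $p$-dimensional Gaussian linear system, and find the rate $p^2/(m^2\ell)$. Setting $m=bT$ and $\ell=1/b$ anticipates our term $p^2/(bT^2)$. However, neither of their bounds applies here.

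Their lower bound permits unbounded coefficients, whereas the weights entering a node sum to at most one. An error of $p^2/(bT^2)$ spread evenly over $p$ independent nodes already exceeds this budget when $p>(bT^2)^{1/3}$. Their upper bound uses diagonalizable dynamics and Gaussian small-ball estimates. Our dynamics need not be diagonalizable, and a node can stay exactly constant for about $1/b$ steps.

We make three contributions, all for $T\ge1/b$.

**A Lower Bound for All Estimators:** The minimax gap is at least $c(\psi+\psi^2/b)$, with no logarithmic loss. Hence the rate $\psi$ is out of reach until $T$ is of order $\min\{p/b,\,1/b^2\}$. The hard network contains groups of nodes at a range of dyadic time scales, and the faster groups conceal the influence of the slowest ones.

**Optimality of Mirror Descent in High Dimension:** With a suitable constant step size, the algorithm of [3] has gap $\tilde{\mathcal O}(T^{-1/2}+1/(bT))$ on every network. This removes all polynomial dependence on $p$ and $b$ from the $T^{-1/2}$ term. It matches the lower bound up to logarithms when $p\ge\sqrt T$.

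**Sharpness in Low Dimension:** Suppose $p\le\sqrt T$ and $bT\ge C\log^4T$. For a node with no outgoing edges and noise level at least $1/2$, clipped ridge regression has gap $\tilde{\mathcal O}(p/T+p^2/(bT^2))$, whatever the rest of the network is. Our lower bound uses nodes of this kind.

Section 2 describes the problem, and Sections 3–5 prove the three results in order. The proofs of three lemmas are deferred to the Appendices.

## 2 Problem Description and Assumptions

We write the $\{0,1\}$-valued model of [3, Section 2.1] in terms of spins $S_t\in\{\pm1\}^p$. At each step, the nodes act independently. Node $j$ copies the previous spin of node $k$ with probability $A(j,k)$. With the remaining probability $b(j)=1-\sum_kA(j,k)$, it *refreshes*, that is, it draws a fair sign. Thus $\mathbb E[S_{t+1}\mid S_t]=AS_t$.

**Assumption 2.1.** We have $p\ge2$, $0<b\le1/2$, $T\ge1/b$, and $b(j)\ge b$ for every $j$.

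**Assumption 2.2.** Node 1 has no outgoing edges, meaning $A(\cdot,1)=0$, and $b(1)\ge1/2$.

Assumption 2.1 holds throughout, with $b$ playing the role of $b_{\min}$ in [3]. Assumption 2.2 is used only where stated. The letters $c,C$ denote positive absolute constants that may change from line to line.

Following the copies backward in time gives the *lineage* of a spin, which ends at a refresh. Two trajectories driven by the same choices agree once all $p$ lineages have ended. Therefore the stationary distribution $\pi$ satisfies
$$d_{\rm TV}\big(\mathbb P_s(S_t\in\cdot),\pi\big)\le pe^{-bt}\quad\text{for every initial state }s.\tag{1}$$

We observe $S_0,\dots,S_T$ and wish to predict node 1. Put $a=A(1,\cdot)^\top$ and $y_t=S_{t+1}(1)$. Let $\mathrm{kl}(x,x')$ be the Kullback–Leibler divergence between the laws on $\{\pm1\}$ with means $x$ and $x'$. The gap of a predictor $\varphi:\{\pm1\}^p\to[-1,1]$ is
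$$\mathcal E(\varphi):=\mathbb E_{S\sim\pi}\,\mathrm{kl}\big(\langle a,S\rangle,\varphi(S)\big).$$
For predictors in the model, this is exactly the suboptimality gap in [3, Appendix A]. Define
$$\mathcal R:=\inf_{\hat\varphi}\ \sup_{A,\,s}\ \mathbb E_s\,\mathcal E(\hat\varphi),$$
where $\hat\varphi$ ranges over all estimators and $A$ over the networks satisfying Assumption 2.1. Define $\mathcal R_0\le\mathcal R$ in the same way, with Assumption 2.2 also imposed.

We use the standard inequalities
$$\tfrac12(x-x')^2\le\mathrm{kl}(x,x')\le\frac{(x-x')^2}{1-x'^2}\tag{2}$$
and $\mathsf h^2\le D_{\rm KL}\le\chi^2$, where $\mathsf h^2(q,q')=\sum_y(\sqrt{q(y)}-\sqrt{q'(y)})^2$.

## 3 A Lower Bound for All Estimators

### 3.1 Reduction to an Approximation Problem

Fix a network on nodes $2,\dots,p$ and run it in stationarity for $t\in\mathbb Z$. Let $F_1,\dots,F_n$ be averages of spins over disjoint sets of these nodes, and suppose that they are orthogonal under the stationary law. Choose $\delta_i>0$ with $\sum_i\delta_i\le1/2$, and set
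$$I(z):=\sum_{t=0}^{T-1}\Big(\sum_iz_iF_i(t)\Big)^2+\sum_i\frac{z_i^2}{\delta_i^2}.$$
The next lemma is a directional form of the van Trees inequality [13]. It says that the weight of a feature is hard to learn if the other features can imitate its trajectory with small coefficients.

**Lemma 3.1.** *Suppose that for each $i$ in a set $\mathcal M$ there is a random vector $z$, depending only on the trajectory of nodes $2,\dots,p$, with $z_i=1$ and $\mathbb EI(z)\le I_*$. Then $\mathcal R_0\ge c\sum_{i\in\mathcal M}\mathbb E[F_i^2]/I_*$.*

*Proof.* Choose the row of node 1 so that $\langle a,S\rangle=\sum_i\theta_iF_i$. Let the variables $\theta_i/\delta_i$ be independent with density $30x^2(1-x)^2$ on $[0,1]$, which has Fisher information $40$. Assumption 2.2 then holds. Set $S_0(1)=1$, and reveal the entire trajectory of the other nodes, which is independent of $\theta$.

Let $\hat\theta_i$ be the coefficient of $F_i$ in the orthogonal projection of $\hat\varphi(1,\cdot)$ onto the span of the features. Under $\pi$, node 1 equals $+1$ with probability at least $1/4$ given the other nodes. Hence (2) and Bessel's inequality give
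$$\mathcal E(\hat\varphi)\ge\frac18\sum_i(\hat\theta_i-\theta_i)^2\,\mathbb E[F_i^2].$$

Condition on the revealed trajectory, and let $f$ be the joint density of $\theta$ and the responses. Given $\theta$, the responses are independent signs with means in $[-1/2,1/2]$. Thus $\mathbb E\langle z,\nabla_\theta\log f\rangle^2\le40I(z)$. Integration by parts gives
$$\mathbb E\big[(\hat\theta_i-\theta_i)\langle z,\nabla_\theta\log f\rangle\big]=z_i=1.$$
Removing the conditioning and applying Cauchy–Schwarz, we get $\mathbb E(\hat\theta_i-\theta_i)^2\ge1/(40I_*)$. ∎

### 3.2 The Building Block

A *star* of rate $r\in[b,1/4]$ and size $g$ consists of one leader and $g$ followers. Each of these nodes keeps its own spin with probability $1-2r$. Otherwise, the leader refreshes, while a follower either copies the leader or refreshes, each with probability $r$. The *feature* of the star is the average $F(t)$ of its followers.

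For $f\in\ell^2(\mathbb Z)$, write $\hat f(\omega)=\sum_tf(t)e^{-\mathrm i\omega t}$. Integrals in $\omega$ are taken with respect to normalized measure on the circle, and $|\omega|$ is the distance to zero.

**Lemma 3.2.** *The feature of a stationary star has mean zero and satisfies $\mathbb E[F^2]\ge c$. Moreover:*

*(i) There is a random sequence $F^\circ\in\ell^2(\mathbb Z)$, determined by the trajectory of the star, that equals $F$ on $[0,T)$ and satisfies*
$$\big(\mathbb E|\widehat{F^\circ}(\omega)|^4\big)^{1/2}\le CT\,\sigma_{r,g}(\omega),\qquad \sigma_{r,g}(\omega):=\frac{r^3}{(r+|\omega|)^4}+\frac{r}{g(r+|\omega|)^2}.$$

*(ii) Let $f\in\ell^2(\mathbb Z)$ be real, with $\hat f$ supported on $|\omega|\le r$. There is a function $Z(f)$ of the trajectory of the star such that*
$$\mathbb E[Z(f)F(t)]=f(t)\quad\text{for all }t,\qquad\big(\mathbb EZ(f)^4\big)^{1/2}\le Cr\|f\|_2^2.$$

*Proof.* See Appendix A. ∎

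By part (ii), a collection of stars can imitate any signal that is slow on their time scale. Part (i) controls the high-frequency error that they introduce in doing so. We remove that error with faster stars, and repeat.

### 3.3 The Multiscale Network

**Theorem 3.3.** *Under Assumption 2.1,*
$$\mathcal R\ge\mathcal R_0\ge c\Big(\psi+\frac{\psi^2}{b}\Big).$$
*The bound holds even if the estimator knows rows $2,\dots,p$ of $A$.*

*Proof.* First let nodes $2,\dots,p$ refresh at every step. Use $n=\min\{p-1,\lfloor\sqrt T\rfloor\}$ single spins as features, with $\delta_i=1/(2n)$. Each coordinate vector $z$ has $I(z)\le5T$, so Lemma 3.1 gives $\mathcal R_0\ge c\psi$.

Let $K\ge1$ be an absolute constant, to be chosen below. If $\psi<312Kb$, we are done. Assume otherwise.

*The network.* Put $r_j=2^jb$, and let $J\ge0$ be the largest integer with $r_J\le\psi/(312K)$. For $0\le j\le J$, set
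$$\beta_j=2^{-\min\{j,J-j\}/4},\qquad k_j=\lceil Kr_jT\rceil,\qquad g_j=\lceil2^{J-j}\beta_j^2\rceil.$$
For $0\le j<J$, level $j$ consists of $k_j$ stars of rate $r_j$ and size $g_j$. We add $k_0$ *test stars* with the parameters of level 0. All stars are disjoint, so their features are independent and orthogonal.

We have $\sum_j\beta_j<13$ and $2^{J-j}\beta_j^2\ge1$. The number of nodes used is therefore at most
$$2\sum_jk_j(g_j+1)\le156Kr_JT\le\psi T/2\le p-1.$$
Any unused nodes refresh at every step. Give a star with the parameters of level $j$ the budget $\delta_i=\beta_j/(52k_j)$. These budgets sum to at most $1/2$.

*A family of norms.* Let $W_j=4^{j-J}\beta_j^{-2}$. Then $W_J=1$, $W_0=(b/r_J)^2$, and
$$2^{3/2}\le W_{j+1}/W_j\le2^{5/2}.\tag{3}$$
Define $w(\omega)=W_l$, where $l$ is the least index with $|\omega|\le r_l$, and put $w(\omega)=1$ if $|\omega|>r_J$. Set
$$\|f\|_{(j)}^2=\int\max\{w,W_j\}\,|\hat f|^2.$$
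In particular, $\|f\|_{(J)}=\|f\|_2$. If $P_j$ is the projection onto frequencies $|\omega|\le r_j$, then for $j<J$,
$$\|f\|_{(j)}^2=W_j\|P_jf\|_2^2+\|f-P_jf\|_{(j+1)}^2.\tag{4}$$

The integral of $\sigma_{r_j,g_j}$ over the circle is at most $C$. For $l>j$, its integral over $|\omega|>r_{l-1}$ is at most $C(8^{j-l}+2^{j-l}/g_j)$. Summing the resulting geometric series by means of (3),
$$\int\max\{w,W_j\}\,\sigma_{r_j,g_j}\le CW_j+C\sum_{l=j+1}^JW_l\Big(8^{j-l}+\frac{2^{j-l}}{g_j}\Big)\le CW_j+\frac{C2^{j-J}}{g_j}\le CW_j.\tag{5}$$

*Canceling a test feature.* Fix a test star. Give it the coefficient $z_i=1$, and give the other test stars the coefficient zero. Let $f_0=F^\circ$ be its extension from Lemma 3.2. By (5),
$$\mathbb E\|f_0\|_{(0)}^2\le CTW_0.$$

Suppose that $j<J$ and that $f_j$ has been constructed from the test star and the levels below $j$. Let $\mathbb E_j$ denote expectation conditional on those stars. For each star $i$ of level $j$, put $Z_i=Z_i(P_jf_j)$ and $z_i=-Z_i/k_j$. Define
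$$f_{j+1}=f_j-P_jf_j-\frac1{k_j}\sum_{i\in\text{level }j}\big(Z_iF_i^\circ-\mathbb E_j[Z_iF_i^\circ]\big).$$
On $[0,T)$ we have $\mathbb E_j[Z_iF_i^\circ]=P_jf_j$, and hence
$$f_{j+1}=f_j+\sum_{i\in\text{level }j}z_iF_i\quad\text{on }[0,T).\tag{6}$$

The summands in the definition of $f_{j+1}$ are conditionally independent and centered. Apply Cauchy–Schwarz at each frequency, followed by Lemma 3.2, (3) and (5). This gives
$$\mathbb E_j\|f_{j+1}\|_{(j+1)}^2\le\|f_j-P_jf_j\|_{(j+1)}^2+C_1\frac{r_jT}{k_j}W_j\|P_jf_j\|_2^2,$$
where $C_1\ge1$ does not depend on $K$. Choose $K=2C_1$. Using (4) and summing over $j$, we obtain
$$\mathbb E\|f_J\|_2^2+\frac12\sum_{j<J}W_j\,\mathbb E\|P_jf_j\|_2^2\le CTW_0.\tag{7}$$

*The cost of the coefficients.* Since $r_J^2T\le\psi^2T\le1$,
$$\mathbb E_j\sum_{i\in\text{level }j}\frac{z_i^2}{\delta_i^2}\le\frac{Ck_jr_j}{\beta_j^2}\|P_jf_j\|_2^2\le Cr_J^2T\,W_j\|P_jf_j\|_2^2\le CW_j\|P_jf_j\|_2^2.$$
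The test star itself costs $\delta_i^{-2}\le Cb^2T^2\le CTW_0$. By (6), the first sum in $I(z)$ is at most $\|f_J\|_2^2$. Therefore (7) yields $\mathbb EI(z)\le CTW_0$.

This construction applies to each of the $k_0\ge bT$ test stars. Lemma 3.1 now gives
$$\mathcal R_0\ge\frac{c\,bT}{TW_0}=\frac{c\,r_J^2}{b}\ge\frac{c\,\psi^2}{b}.\qquad∎$$

## 4 Convergence Analysis of Mirror Descent

Define $k_j(y\mid s)=\frac12(1+(1-b)y\,s(j))$ for $j\le p$, and $k_{p+1}=\frac12$. For $u$ in the probability simplex of $\mathbb R^{p+1}$, let $q_u=\sum_ju(j)k_j$. Then $q_u\ge b/2$, and the law of $y_t$ given $S_t$ is $q_{u^\star}$ for some $u^\star$. Let $\varphi_u(s)$ be the mean of $q_u(\cdot\mid s)$.

The algorithm of [3, Section 2.1] starts from the uniform vector $u_0$. With a constant step size $\epsilon$, it is
$$u_{t+1}(j)\propto u_t(j)e^{\epsilon x_t(j)},\qquad x_t(j)=\frac{k_j(y_t\mid S_t)}{q_{u_t}(y_t\mid S_t)},\qquad\bar u_T=\frac1{T+1}\sum_{t=0}^Tu_t.$$
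Indeed, the gradient in [3] differs from $-x_t$ by a multiple of the all-ones vector, which does not affect the update.

We combine the exponentiated-gradient inequality of [14] with the delayed-iterate comparison of [2]. The additional ingredient is that the movement of the iterate during one mixing time is controlled by its own prediction error.

**Theorem 4.1.** *Let $\tau=\lceil\log(pT)/b\rceil$ and $\epsilon=\min\{\sqrt{(\log p)/T},\,1/(4\tau)\}$. Under Assumption 2.1, for every initial state,*
$$\mathbb E\,\mathcal E(\varphi_{\bar u_T})\le C\log\frac2b\left(\sqrt{\frac{\log p}T}+\frac{\log p\,\log(pT)}{bT}\right).$$

*Proof.* Let $\mathbb E_t$ denote expectation given $S_0,\dots,S_t$. At time $t$, abbreviate $q=q_{u_t}(\cdot\mid S_t)$ and $q^\star=q_{u^\star}(\cdot\mid S_t)$, and set $\chi_t=\sum_y(q^\star-q)^2/q$.

We have $\epsilon\le b/4$, $\langle u_t,x_t\rangle=1$ and $0\le x_t(j)\le1/q(y_t)\le2/b$. Since $e^x\le1+x+x^2$ on $[0,1]$, every $v$ in the simplex satisfies
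$$D_{\rm KL}(v\|u_{t+1})-D_{\rm KL}(v\|u_t)\le\epsilon\Big(1-\frac{q_v(y_t)}{q(y_t)}\Big)+\frac{\epsilon^2}{q(y_t)}.$$
The inequality $x\le2+(x-1)^2$ gives $\mathbb E_t[1/q(y_t)]\le4+2\chi_t/b$. Thus, if $v$ is known at time $t$,
$$\mathbb E_tD_{\rm KL}(v\|u_{t+1})\le D_{\rm KL}(v\|u_t)+\epsilon\sum_y\frac{(q^\star-q)(q-q_v)}q+\frac\epsilon2\chi_t+4\epsilon^2.\tag{8}$$
For $v=u^\star$, the sum over $y$ equals $-\chi_t$. Continuing the recursion past time $T$ for the purpose of analysis, we get
$$\sum_{t=0}^{T+\tau}\mathbb E\chi_t\le\frac{2\log(p+1)}\epsilon+8\epsilon(T+\tau+1).\tag{9}$$

For general $v$, we bound each summand in (8) in one of two ways:

- If $q_v\le4q$, we use $|q-q_v|\le3\sqrt q\,|\sqrt q-\sqrt{q_v}|$.
- If $q_v>4q$, the summand is at most $q_v-q\le3(\sqrt{q_v}-\sqrt q)^2$.

The sum is therefore at most $\frac32\chi_t+3\mathsf h^2(q_v,q)$. By data processing, $\mathsf h^2(q_v,q)\le D_{\rm KL}(v\|u_t)$. Hence
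$$\mathbb E_tD_{\rm KL}(v\|u_{t+1})\le(1+3\epsilon)D_{\rm KL}(v\|u_t)+2\epsilon\chi_t+4\epsilon^2.$$
Take $v=u_n$ and iterate $\tau$ times. Since $(1+3\epsilon)^\tau<3$,
$$\mathbb ED_{\rm KL}(u_n\|u_{n+\tau})\le6\epsilon\sum_{t=n}^{n+\tau-1}\mathbb E\chi_t+3\epsilon.\tag{10}$$

Let $\mathcal H(u)=\mathbb E_{S\sim\pi}\mathsf h^2(q_{u^\star}(\cdot\mid S),q_u(\cdot\mid S))$. By (1), the law of $S_{n+\tau}$ given the history at time $n$ is within $1/T$ of $\pi$. The triangle inequality for $\mathsf h$, applied at the state $S_{n+\tau}$, then gives
$$\mathbb E\mathcal H(u_n)\le2\mathbb E\chi_{n+\tau}+2\mathbb ED_{\rm KL}(u_n\|u_{n+\tau})+2/T.$$
Combining this with (9), (10) and $\epsilon\tau\le1/4$,
$$\frac1{T+1}\sum_{n=0}^T\mathbb E\mathcal H(u_n)\le C\Big(\frac{\log p}{\epsilon T}+\epsilon\Big).$$

Finally, $x\log x-x+1\le C\log(e+x)(\sqrt x-1)^2$ for $x\ge0$. Applying this with $x=q_{u^\star}/q_u\le2/b$ shows that $\mathcal E(\varphi_u)\le C\log(2/b)\mathcal H(u)$. Convexity of $u\mapsto\mathcal E(\varphi_u)$ completes the proof. ∎

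**Corollary 4.2.** *If Assumption 2.1 holds and $p\ge\sqrt T$, then $\mathcal R$ and $\mathcal R_0$ both have order $T^{-1/2}+1/(bT)$, up to a factor $C\log^3(pT)$. Mirror descent attains this rate up to the same factor.*

*Proof.* Combine Theorems 3.3 and 4.1, noting that $\psi=T^{-1/2}$ and $2/b\le pT$. ∎

## 5 Networks with at Most $\sqrt T$ Nodes

### 5.1 A Matching Upper Bound

In this subsection, we impose Assumption 2.2 together with $p\le\sqrt T$ and $bT\ge C_0\Lambda^4$, where $\Lambda=\log T$. Nodes $2,\dots,p$ then evolve autonomously, and we let $S_t$, $A$, $a$ and $\pi$ refer to these coordinates only. Put $\Sigma=\mathbb E_\pi[SS^\top]$, $\mathbb B=[-1,1]^{p-1}$ and $\|x\|_Q^2=x^\top Qx$. Note that $A\mathbb B\subseteq\mathbb B$. Set
$$m=\lceil2\log_2T\rceil,\qquad N=\Big\lfloor\frac{T-1}{4m^2+2}\Big\rfloor,\qquad L=\Big\lfloor\frac{c_0N}{p\Lambda^3}\Big\rfloor.$$
We take the absolute constant $c_0$ small. We then take $C_0$ large enough that $L\ge1$ and $bN\ge\Lambda^2/c_0$.

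An *epoch* is a stationary trajectory $S_0,\dots,S_N$, with Gram matrix $G=\sum_{t=1}^NS_tS_t^\top$. The covariance of $S_{t+1}$ given $S_t=s$ is $D(s)=\mathrm{diag}(1-(As)_j^2)$. Write $\bar D=\mathbb E_\pi D(S)$.

**Lemma 5.1.** *With probability at least $1-pe^{-cbN}$, an epoch satisfies $\sum_{t=1}^{N-1}D(S_t)\succeq cN\bar D$.*

*Proof.* See Appendix B. ∎

For a positive definite matrix $Q$, define
$$\Phi(Q):=\max_{0\le d<L}\ \max_{s\in\mathbb B}\ (d+1)\|A^ds\|_Q^2.$$
The next lemma takes the place of a small-ball estimate. It will show that each new epoch halves $\Phi$, up to an additive term.

**Lemma 5.2.** *Fix $Q\succ0$, $1\le\ell\le L$ and $s\in\mathbb B$. On an extension of the probability space of one epoch, there is a decomposition $A^{\ell-1}s=x'+x''$ with*
$$\mathbb E\|x'\|_{(I+G)^{-1}}^2\le\frac{64p}{bN\ell},\qquad\mathbb E\|x''\|_Q^2\le\frac{\Phi(Q)}{4\ell}.$$

*Proof.* See Appendix B. ∎

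**Theorem 5.3.** *Suppose that Assumptions 2.1 and 2.2 hold, $p\le\sqrt T$, and $bT\ge C_0\log^4T$. Let*
$$H=\Big(I+\sum_{t<T}S_tS_t^\top\Big)^{-1},\qquad\hat a=H\sum_{t<T}S_ty_t,$$
*and let $\hat\varphi(s)$ be $\langle\hat a,s\rangle$ clipped to $[-1/2,1/2]$. Then, for every initial state,*
$$\mathbb E\,\mathcal E(\hat\varphi)\le C\Big(\frac{p\log^3T}T+\frac{p^2\log^7T}{bT^2}\Big).$$

*Proof.* Given the covariates, the responses are independent, with means $\langle a,S_t\rangle$ and variances at most one. The conditional second moment of $\hat a-a$ is thus at most $H(aa^\top+\sum_tS_tS_t^\top)H\preceq H$. By (2), it suffices to bound $\mathbb E\,\mathrm{tr}(H\Sigma)$.

The trajectory contains $2m^2+1$ stretches of length $N$, each preceded by a gap of length $N$. By (1), they can be coupled with independent epochs outside an event of probability at most $T^{-2}$. Since $\mathrm{tr}(H\Sigma)\le p$, and since discarding samples increases $H$, we may work with these independent epochs.

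*Step 1: bounding $\Phi$.* Let $Q_k=\mathbb E(I+G_1+\dots+G_k)^{-1}$, where $G_1,G_2,\dots$ come from independent epochs. Apply Lemma 5.2 to epoch $k+1$ with $Q=Q_k$. The vector $x''$ is independent of the first $k$ epochs, so
$$\|A^{\ell-1}s\|_{Q_{k+1}}^2\le2\,\mathbb E\|x'\|_{(I+G_{k+1})^{-1}}^2+2\,\mathbb E\|x''\|_{Q_k}^2.$$
Thus $\Phi(Q_{k+1})\le128p/(bN)+\Phi(Q_k)/2$. Since $\Phi(I)\le pL\le T$, we conclude that
$$\Phi(Q_m)\le\Phi_*:=\frac{257p}{bN}.\tag{11}$$

Divide the first $2m^2$ epochs into $2m$ groups of $m$. Let $H_0$ be the inverse of $I$ plus the sum of all their Gram matrices. For fixed $s\in\mathbb B$ and $d<L$, Markov's inequality applied to each group gives
$$\mathbb P\big(\|A^ds\|_{H_0}^2>2\Phi_*/(d+1)\big)\le2^{-2m}\le T^{-4}.$$
Write $S_0,\dots,S_N$ for the last epoch, and let $\Psi=\max_t\sum_{d<L}\|A^dS_t\|_{H_0}^2$. A union bound and the crude estimate $\Psi\le pL$ give $\mathbb E\Psi\le C\Lambda\Phi_*$.

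*Step 2: passing to the stationary distribution.* For $1\le t\le N$, set
$$H_t=\Big(H_0^{-1}+\sum_{u=1}^tS_uS_u^\top\Big)^{-1},\qquad\lambda_t=\|S_t\|_{H_t}^2,\qquad V_t=\sum_{d<L}\|A^dS_t\|_{H_t}^2.$$
The determinant argument of [15] gives $\sum_t\lambda_t\le\log\det H_N^{-1}\le Cp\Lambda$. The Sherman–Morrison formula gives $H_t-H_{t+1}\preceq\lambda_{t+1}H_t\preceq\lambda_{t+1}H_0$.

Put $\Gamma(D)=\sum_{d<L}A^dD(A^d)^\top$. Conditioning on time $t$, we obtain
$$\mathbb E\big[V_t-\lambda_t+\mathrm{tr}\big(H_t\Gamma(D(S_t))\big)\big]\le\mathbb E\sum_{d<L}\|A^dS_{t+1}\|_{H_t}^2\le\mathbb E[V_{t+1}+\lambda_{t+1}\Psi].$$
Sum over $1\le t<N$, and use $H_N\preceq H_t$ and $V_N\le\Psi$:
$$\mathbb E\sum_{t=1}^{N-1}\mathrm{tr}\big(H_N\Gamma(D(S_t))\big)\le Cp\Lambda(1+\Lambda\Phi_*).\tag{12}$$

Iterating $\Sigma=\bar D+A\Sigma A^\top$ gives
$$\Gamma(\bar D)\preceq\Sigma\preceq\Gamma(\bar D)+A^{L-1}\Sigma(A^{L-1})^\top.$$
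We handle the first term on the right with Lemma 5.1 and (12), and the second with (11). The result is
$$\mathbb E\,\mathrm{tr}(H_N\Sigma)\le\frac{Cp\Lambda}N(1+\Lambda\Phi_*)+p^2e^{-cbN}+\frac{\Phi_*}L.$$
Substituting $N\asymp T/\Lambda^2$ and $L\asymp T/(p\Lambda^5)$ proves the theorem. ∎

**Corollary 5.4.** *If Assumption 2.1 holds and $bT\ge C_0\log^4T$, then for every $p\ge2$,*
$$c\Big(\psi+\frac{\psi^2}b\Big)\le\mathcal R_0\le C\log^7(pT)\Big(\psi+\frac{\psi^2}b\Big).$$

*Proof.* Combine Theorems 3.3, 4.1 and 5.3. ∎

### 5.2 The Role of the Noise Level of the Node

The condition $b(1)\ge1/2$ cannot simply be deleted from Corollary 5.4. Without it, the log-loss is sensitive to rare states in which the node is almost deterministic.

**Example 5.5.** Let $T$ be large and $b=T^{-3/4}$. Let $k$ be the least positive integer with $2^k\ge4(1+kbT)$, and put $p=k+1$. Then $k\asymp\log T$ and $\psi+\psi^2/b=\mathcal O(T^{-1}\log T)$.

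Let each of nodes $2,\dots,p$ keep its spin with probability $1-b$ and refresh otherwise, starting in stationarity. Node 1 gives each of them the weight $(1-\delta)/k$. We compare $\delta=\delta_0$ with $\delta=9\delta_0$, where $\delta_0=(128kT)^{-1/2}\ge b$.

The $k$ nodes are unanimous at some time before $T$ with probability at most $2^{1-k}(1+kbT)\le1/2$. On any other trajectory, (2) bounds the divergence between the two laws of the responses by $Tk(8\delta_0)^2=1/2$. By Pinsker's inequality, the two experiments are within total variation distance $3/4$.

In both models, the state in which all $p$ spins equal $+1$ has stationary probability at least $2^{-k-1}$. In that state, the two response laws are at squared Hellinger distance at least $2\delta_0$. The two gaps of any predictor therefore sum to at least $2^{-k-1}\delta_0$. It follows that
$$\mathcal R\ge c\,2^{-k}\delta_0\ge c\,T^{-3/4}(\log T)^{-3/2},$$
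which exceeds $\psi+\psi^2/b$ by a polynomial factor.

## 6 Conclusion

For the network learning problem of [3] with $T\ge1/b$, no estimator can guarantee a gap of smaller order than $\psi+\psi^2/b$. When $p\ge\sqrt T$, the algorithm of [3] reaches this limit up to logarithms, once its step size is chosen appropriately. For smaller $p$ and $bT\ge C\log^4T$, the limit is attained up to logarithms for nodes with no outgoing edges and noise level at least $1/2$.

We have not determined the minimax rate for general nodes when $p<\sqrt T$, and Example 5.5 shows that it has a different form. We also do not know whether mirror descent can attain the rate in Theorem 5.3, or which of the logarithmic factors are necessary.

## Appendix A. Proofs Omitted in Section 3

*Proof of Lemma 3.2.* We use the following consequence of the Burkholder–Rosenthal inequality [16]. If a sum $M$ of martingale differences has increments bounded by $\alpha$ and total conditional variance at most $v$, then
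$$(\mathbb E|M|^4)^{1/2}\le C(v+\alpha^2).\tag{13}$$

Let $U$ be the spin of the leader, and put $\rho=1-2r$. Then
$$U(t)=\rho U(t-1)+\xi_t,\qquad F(t)=\rho F(t-1)+rU(t-1)+\zeta_t,$$
where $\xi_t$ and $\zeta_t$ are conditionally independent martingale differences. We have $|\xi_t|\le2$, and the conditional variance of $\xi_t$ is exactly $1-\rho^2\asymp r$. The variable $\zeta_t$ is the average of $g$ conditionally independent centered terms, each bounded by 2 and of conditional variance at most $6r$.

Set $\kappa_1(d)=\rho^d$ and $\kappa_2(d)=rd\rho^{d-1}$ for $d\ge0$, and let both vanish for $d<0$. Then $F=\kappa_1*\zeta+\kappa_2*\xi$. Since $|1-\rho e^{-\mathrm i\omega}|\asymp r+|\omega|$,
$$|\hat\kappa_1(\omega)|\asymp\frac1{r+|\omega|},\qquad|\hat\kappa_2(\omega)|\asymp\frac r{(r+|\omega|)^2}.\tag{14}$$
In particular, $\mathbb EF=0$ and $\mathbb EF^2\ge(1-\rho^2)\|\kappa_2\|_2^2\ge c$.

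For (i), define
$$F^\circ(t)=\kappa_1(|t|)F(0)+\kappa_2(|t|)U(0)+\sum_{u=1}^T\big(\kappa_1(t-u)\zeta_u+\kappa_2(t-u)\xi_u\big).$$
This equals $F$ on $[0,T)$. The transform of $\kappa_1(|t|)$ is the Poisson kernel $(1-\rho^2)/|1-\rho e^{\mathrm i\omega}|^2$. The transform of $\kappa_2(|t|)$ is $r$ times the derivative of this kernel in $\rho$. Both have modulus at most $Cr/(r+|\omega|)^2$. Since $rT\ge1$, their squares are at most $CT\sigma_{r,g}(\omega)$.

For $\sum_{u=1}^T\xi_ue^{-\mathrm i\omega u}$, the bound (13) is at most $CrT$. For $\sum_{u=1}^T\zeta_ue^{-\mathrm i\omega u}$, we reveal the followers one at a time and obtain $C(rT/g+g^{-2})\le CrT/g$. Together with (14), these estimates prove (i).

For (ii), define the real sequence $h$ by $\hat h=\hat f/((1-\rho^2)\hat\kappa_2)$, and put $Z(f)=\sum_{u\in\mathbb Z}h(u)\xi_u$. Then
$$\mathbb E[Z(f)F(t)]=(1-\rho^2)(\kappa_2*h)(t)=f(t).$$
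By (14), $\|h\|_2\le C\|f\|_2$. Since $\hat h$ is supported on $|\omega|\le r$, Cauchy–Schwarz gives $\|h\|_\infty^2\le r\|h\|_2^2$. Applying (13) to partial sums and passing to the limit gives the fourth-moment bound. ∎

## Appendix B. Proofs Omitted in Section 5

*Proof of Lemma 5.1.* Fix $j$, and let $\phi(s)=1-(As)_j^2$ and $\bar\phi=\mathbb E_\pi\phi$. Start two lineages at nodes drawn independently from $A(j,\cdot)$, with the missing mass representing a lineage that has already ended. Let $\mu_t$ be the probability that they meet within $t$ steps. Let $\alpha_t$ be the probability that, after $t$ steps, they have not met and neither has ended.

A lineage that ends before meeting the other contributes an independent fair sign. Hence $|\mathbb E_s(AS_t)_j^2-\mu_t|\le\alpha_t$ and $\bar\phi=1-\mu_\infty$. Also $0\le\mu_\infty-\mu_t\le\alpha_t$. A pair counted by $\alpha_t$ loses a member at the next step with probability at least $b$, and it then never meets. Thus $b\sum_t\alpha_t\le\bar\phi$, and
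$$\sum_{t\ge0}|\mathbb E_s\phi(S_t)-\bar\phi|\le2\bar\phi/b\quad\text{for every }s.$$

Let $k=\lceil4/b\rceil$ and $X=\sum_{t=1}^k\phi(S_t)$. From any initial state, the sum of $k$ consecutive values of $\phi$ has mean in $[k\bar\phi/2,\,3k\bar\phi/2]$. The Markov property then gives $\mathbb E_sX^2\le2(3k\bar\phi/2)^2$. By the Paley–Zygmund inequality, $\mathbb P_s(X\ge k\bar\phi/4)\ge1/72$.

The number of such successes among $\lfloor(N-1)/k\rfloor$ consecutive stretches dominates a binomial variable. A Chernoff bound and a union bound over $j$ finish the proof. ∎

The next estimate uses the martingale decomposition from the theory of mixingales [17].

**Lemma B.1.** *Let $\|\cdot\|$ be a Euclidean norm. Let $X_1,\dots,X_\ell$ be adapted to a filtration $(\mathcal G_t)$ with $\mathcal G_0$ trivial. Suppose that $\mathbb E\|\mathbb E[X_t\mid\mathcal G_{t-d}]\|^2\le K/(d+1)$ for $0\le d\le t$. Then $\mathbb E\|\sum_tX_t\|^2\le CK\ell\log^2(2\ell)$.*

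*Proof.* For $d<t$, put $\Delta_{t,d}=\mathbb E[X_t\mid\mathcal G_{t-d}]-\mathbb E[X_t\mid\mathcal G_{t-d-1}]$. By orthogonality in $t$,
$$\alpha_d^2:=\mathbb E\Big\|\sum_{t>d}\Delta_{t,d}\Big\|^2=\sum_{t>d}\mathbb E\|\Delta_{t,d}\|^2.$$
By orthogonality in $d$, we have $\sum_{d\ge e}\mathbb E\|\Delta_{t,d}\|^2\le K/(e+1)$. Summing over $e$ and $t$ gives $\sum_d(d+1)\alpha_d^2\le CK\ell\log(2\ell)$.

Cauchy–Schwarz now gives $(\sum_d\alpha_d)^2\le CK\ell\log^2(2\ell)$, which bounds the second moment of the centered sum. The mean has norm at most $\sum_t\sqrt{K/(t+1)}\le2\sqrt{K\ell}$. ∎

We also need the little Grothendieck theorem [18, Section 5] in the following form. If $Q'\succeq0$ and $\|s\|_{Q'}^2\le1$ on $\mathbb B$, then there is a probability vector $\mu$ such that
$$\|v\|_{Q'}^2\le2\sum_j\mu_jv_j^2\quad\text{for all }v.\tag{15}$$

*Proof of Lemma 5.2.* Write $x=A^{\ell-1}s$ and $\Phi=\Phi(Q)$. The idea is to recover $x$ by correlating the trajectory with its own refreshes.

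We generate each step in two stages. First, node $j$ draws an *instruction*: it copies node $k$ with probability $A(j,k)/(1-b)$, and otherwise takes a fair sign. The tentative state is $\Pi_tS_{t-1}+o_t$, where the 0/1 matrix $\Pi_t$ records the copies and $o_t$ records the signs.

Second, we draw independent variables $\eta_t(j)$, equal to $\pm1$ with probability $b/2$ each and to zero otherwise. A nonzero $\eta_t(j)$ overrides the tentative spin of node $j$. This reproduces the transition law.

*The decomposition.* Cut the epoch into $n=\lfloor N/\ell\rfloor$ blocks of length $\ell$. Consider one block, label its times $1,\dots,\ell$, and condition on everything before it. Let $S'$ have the same starting state and instructions as $S$, but an independent copy $\eta'$ of the overrides. Let $\mathcal G_t$ be generated by all these choices up to time $t$. Define
$$w_t=\sum_{u=1}^t\langle\eta_u,A^{\ell-1-t+u}s\rangle,\qquad O=\sum_{t=1}^\ell w_tS_t,\qquad O'=\sum_{t=1}^\ell w_tS_t'.$$
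Then $\mathbb Ew_t^2\le pb\ell$. Since $\mathbb E[S_u\eta_u^\top\mid\mathcal G_{u-1}]=bI$,
$$\mathbb E\big[\langle\eta_u,A^{\ell-1-t+u}s\rangle S_t\,\big|\,\mathcal G_{u-1}\big]=bx\qquad(u\le t).\tag{16}$$
Thus $\mathbb EO=\gamma x$, where $\gamma=b\ell(\ell+1)/2$.

Let $H_-$ be the inverse of $I$ plus the Gram matrix of the preceding blocks. Let $\iota$ be the indicator of the event $\sum_t\|S_t'\|_{H_-}^2\le1$. Since $\eta$ is independent of $S'$, we have $\mathbb E[\iota O']=0$. Therefore
$$\gamma x=\iota(O-O')-M+B,$$
where
$$M:=\iota(O-O')-\mathbb E[\iota(O-O')],\qquad B:=\mathbb E[(1-\iota)O].$$
Summing over the blocks, set
$$x'=\frac1{n\gamma}\sum\iota(O-O'),\qquad x''=\frac1{n\gamma}\sum(B-M).$$
Then $x=x'+x''$ and $n\gamma\ge bN\ell/4$.

*The bound on $x'$.* For any scalars $c_t$, we have $\|\sum_tc_tS_t\|_{(I+G)^{-1}}^2\le\sum_tc_t^2$. Hence
$$\mathbb E\Big\|\sum\iota O\Big\|_{(I+G)^{-1}}^2\le Npb\ell.$$
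The vectors $\iota O'$ are martingale differences across blocks, and $\|\iota O'\|_{H_-}^2\le\sum_tw_t^2$ by Cauchy–Schwarz. The matrices $H_-$ are predictable and decreasing, and they dominate $(I+G)^{-1}$. Expanding the square one block at a time gives the same bound for $\sum\iota O'$. The two bounds together prove the first claim.

*The martingale part of $x''$.* Let $w_{t,d}$ be the part of $w_t$ with $u\le t-d$. By (16),
$$\mathbb E[w_t(S_t-S_t')\mid\mathcal G_{t-d}]=w_{t,d}A^d(S_{t-d}-S_{t-d}')+bd\,x.\tag{17}$$
The first term vanishes when $d=t$. The second has squared $Q$-norm at most $2b^2\ell^2\Phi/(d+1)$.

The spins $S_{t-d}(j)$ and $S'_{t-d}(j)$ can differ only if the path obtained by following the instructions backward meets a nonzero entry of $\eta$ or $\eta'$. This path has at most $\ell$ sites and is independent of the overrides. At any fixed site, $\mathbb E[w_{t,d}^2\eta_u(k)^2]\le b(pb\ell+1)$, and the same holds for $\eta'$. Hence
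$$\mathbb E\big[w_{t,d}^2\,\mathbf 1\{S_{t-d}(j)\ne S_{t-d}'(j)\}\big]\le2b\ell(pb\ell+1).$$

For $d<t$, apply (15) to $v\mapsto(d+1)\|A^dv\|_Q^2/\Phi$. It follows that the expected squared $Q$-norm of (17) is at most $Cb\ell(pb\ell+1)\Phi/(d+1)$. Lemma B.1 gives
$$\mathbb E\|M\|_Q^2\le\mathbb E\|O-O'\|_Q^2\le C\Lambda^2b\ell^2(pb\ell+1)\Phi.$$
The vectors $M$ are martingale differences across blocks, so
$$\mathbb E\Big\|\frac1{n\gamma}\sum M\Big\|_Q^2\le C\Lambda^2\Big(\frac{p\ell}N+\frac1{bN}\Big)\frac\Phi\ell.\tag{18}$$

*The bias part of $x''$.* The indicator $\iota$ depends only on the instructions and on $\eta'$. In the definition of $B$, we may therefore replace $O$ by its conditional mean given the instructions. With $\tilde\Pi_t=(1-b)\Pi_t$, this mean is
$$\bar O=\sum_{t=1}^\ell X_t,\qquad X_t=b\sum_{u=1}^t\tilde\Pi_t\cdots\tilde\Pi_{u+1}A^{\ell-1-t+u}s.$$
The matrices $\tilde\Pi_t$ are independent, have mean $A$, and map $\mathbb B$ into itself. Thus $\mathbb E[X_t\mid\mathcal G_{t-d}]$ lies in $b(t-d)A^d\mathbb B+bd\,x$. By Lemma B.1 and Cauchy–Schwarz,
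$$\|B\|_Q^2\le C\Lambda^2b^2\ell^3\Phi\;\mathbb P(\iota=0\mid\text{preceding blocks}).$$

The processes $S$ and $S'$ have the same conditional law. Whenever $\sum_t\|S_t\|_{H_-}^2>1$, the block at least doubles the determinant of the regularized Gram matrix. This can happen at most $p\log_2(1+N)$ times. The probabilities $\mathbb P(\iota=0)$ therefore sum over the blocks to at most $Cp\Lambda$. Using $\|\sum B\|_Q^2\le n\sum\|B\|_Q^2$, we get
$$\mathbb E\Big\|\frac1{n\gamma}\sum B\Big\|_Q^2\le C\Lambda^3\,\frac{p\ell}N\cdot\frac\Phi\ell.\tag{19}$$

Finally, $p\ell/N\le c_0/\Lambda^3$ and $1/(bN)\le c_0/\Lambda^2$. For small enough $c_0$, the bounds (18) and (19) give $\mathbb E\|x''\|_Q^2\le\Phi/(4\ell)$. ∎
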